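# Mode Finding for Gaussian Kernel Density Estimates: Almost-Polynomial Algorithm and Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mode finding is the problem of maximizing a kernel density estimate (KDE) of $n$ points. For the Gaussian kernel in high dimension, the known algorithms are quasi-polynomial in $n$ and exponential in the inverse of the relative error $\varepsilon$, and whether the problem is hard was left open. First, we show that a mean shift iteration with decreasing noise localizes the global mode, and we use it to reach relative error $\varepsilon$ in time $n^{O(\log\log(n/\varepsilon))}$ in every dimension. The problem is therefore not NP-hard, even for exponentially small $\varepsilon$, unless NP has randomized quasi-polynomial algorithms. Secondly, we prove under the randomized exponential time hypothesis (ETH) that time $n^{\Omega(\log\log n)}$ is necessary for $\varepsilon=1/n$, which matches the algorithm. Under the gap version of the ETH we also determine what polynomial time achieves: the approximation factor $n^{\theta}$ for every fixed $\theta>0$, but no factor $n^{o(1)}$.**

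***Index Terms*—Kernel density estimate, Mode finding, Gaussian kernel, Mean shift, Quadratic minorizer, Exponential time hypothesis**

## I. Introduction

The mode of a kernel density estimate (KDE) summarizes where the data are most concentrated. Its computation underlies mode estimation, clustering, and image segmentation [1]–[4]. With a Gaussian kernel and weighted data, the same computation gives the most likely point of a Gaussian mixture with a common covariance, and the minimum-energy state of a modern Hopfield network [5].

The standard method, mean shift (MS), increases the KDE at each iteration but may end at a poor local maximum. Lee et al. [6] and Luo et al. [7] gave algorithms with global guarantees, which take quasi-polynomial time in high dimension for a fixed accuracy. The latter work also proved NP-hardness for the box kernel and posed hardness for the Gaussian kernel as an open problem. In this paper, we treat that problem through two questions: "how fast can an accurate mode be found?" and "how accurate a mode can be found in polynomial time?".

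In Section III, we study the gap between the logarithm of the KDE and its quadratic minorizer at a global mode. The gap behaves like a function of only $O(\log n)$ variables, whatever the ambient dimension. It follows that one MS step from a randomly perturbed point halves a given bound on the distance to the mode with probability $n^{-O(1)}$.

In Section IV, we refine such a point by maximizing a polynomial in $O(\log n)$ variables. The total time for relative error $\varepsilon$ is $n^{O(\log\log(n/\varepsilon))}$. Thus the NP-hardness in [7] does not extend to the Gaussian kernel, unless NP has randomized quasi-polynomial algorithms.

In Section V, we show under standard hypotheses that the problem nevertheless has no polynomial-time solution. The exponent $\log\log n$ is optimal for inverse-polynomial $\varepsilon$, and even a constant-factor approximation needs superpolynomial time. Section VI concludes the paper. All proofs are given in the Appendix.

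## II. Existing Research on Mode Finding and MS

Let $a_1,\ldots,a_n\in\mathbb{Q}^d$ be data points, with $n\ge16$. Let $w_1,\ldots,w_n\in(0,1]$ be weights with rational logarithms and $\max_iw_i=1$. Taking the bandwidth as the unit of length, we consider

$$f(x)=\sum_{i=1}^n w_i\,e^{-\|x-a_i\|^2/2},\qquad F(x)=\log f(x).\tag{1}$$

The ordinary KDE has $w_i=1$ for all $i$. Our algorithms allow weights, and our lower bounds do not use them. We fix a global maximizer $x^*$ of $f$, put $L=\log n$, and write $\ell$ for the bit length of the input.

**Definition 1** (approximate mode). *A point $x$ is an* $\alpha$-approximate mode *if $f(x)\ge f(x^*)/\alpha$. It is an* $\varepsilon$-accurate mode *if $f(x)\ge(1-\varepsilon)f(x^*)$.*

Running times count bit operations. Algorithms may be randomized and must succeed with probability at least $2/3$.

The MS iterates the map

$$m(x)=\sum_{i=1}^np_i(x)a_i=x+\nabla F(x),\qquad p_i(x)=\frac{w_ie^{-\|x-a_i\|^2/2}}{f(x)}.\tag{2}$$

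By factoring out the largest exponential, one can evaluate $F$, $m$, and the Jacobian $Dm$ in time polynomial in $\ell$, the length of the argument, and the number of bits required. The MS is a minorize-maximize algorithm [3], [4], [8]. Indeed, $F(x)+\|x\|^2/2$ is convex, so that

$$F(y)\ge F(x)+\nabla F(x)^\top(y-x)-\tfrac12\|y-x\|^2,\tag{3}$$

and $y=m(x)$ maximizes the right-hand side.

For global maximization, [6] replaced the kernel by a Taylor polynomial and solved systems of polynomial inequalities, at a cost exponential in $d$. It also showed that a random projection to $\mathrm{polylog}(n/\varepsilon)/\varepsilon^2$ dimensions approximately preserves the problem. The work [7] extended this reduction to other kernels. These methods take time $2^{\mathrm{polylog}\,n}$ for fixed $\varepsilon$. For $\varepsilon=1/n$ the projection saves nothing, and the bound is exponential. The NP-hardness result of [7] concerns this same accuracy $\varepsilon=1/n$, and its proof depends on the jump of the box kernel.

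## III. Quadratic Minorizer and Perturbed MS

### A. Gap of the Minorizer at a Global Mode

Write $p_i^*=p_i(x^*)$ and $\bar a_i=a_i-x^*$. Since $\nabla F(x^*)=0$, the gap in (3) at $x=x^*$ and $y=x^*+z$ is

$$\Lambda(z)=F(x^*+z)-F(x^*)+\tfrac12\|z\|^2=\log\sum_{i=1}^np_i^*e^{z^\top\bar a_i}.\tag{4}$$

The function $\Lambda$ is convex and satisfies

$$0\le\Lambda(z)\le\tfrac12\|z\|^2,\qquad \nabla\Lambda(z)=m(x^*+z)-x^*.\tag{5}$$

The lower bound is (3), and the upper bound is the global optimality of $x^*$. Moreover, $f(x^*)\ge\max_if(a_i)\ge1$, and hence

$$\sum_{i=1}^np_i^*e^{\|\bar a_i\|^2/2}=\frac{\sum_iw_i}{f(x^*)}\le n.\tag{6}$$

These relations give two bounds in which $L$ takes the place of the dimension.

**Lemma 1.** *The matrix $J=\nabla^2\Lambda(0)$ satisfies $0\preceq J\preceq I$ and $\operatorname{tr}J\le2L$. Also, for $g\sim\mathcal N(0,I_d)$ and $0<\sigma\le1/2$,*

$$\mathrm E\,\|m(x^*+\sigma g)-x^*\|^2\le8\sigma^2L.\tag{7}$$

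The perturbation in (7) has mean squared length $\sigma^2d$, and a single MS step leaves at most $8\sigma^2\log n$ of it.

### B. Localization by Perturbed MS

Let $\rho_t=2^{-t}\sqrt{2L}$. We choose $x_0$ uniformly among the data points and iterate

$$x_{t+1}=m(x_t+\sigma_tg_t),\qquad \sigma_t=\frac{\rho_t}{16\sqrt L},\tag{8}$$

with independent $g_t\sim\mathcal N(0,I_d)$. A numerical error of at most $\rho_t/4$ is allowed in (8).

**Theorem 1.** *For every integer $t\ge0$,*

$$\Pr\left[\|x_t-x^*\|\le\rho_t\right]\ge n^{-1-257t}.\tag{9}$$

*Consequently, an $n^{4^{-t}}$-approximate mode can be found in time $n^{O(t+1)}\mathrm{poly}(\ell)$.*

The proofs of Lemma 1 and Theorem 1 are in Appendix A. They combine the duality between sub-Gaussian moment bounds and entropy bounds [9] with a shift of Gaussian measure, as in the usual proof of the dual Sudakov inequality [10].

Theorem 1 gives the factor $n^\theta$ with an exponent $O(\log(1/\theta))$ in the running time, for $0<\theta\le1/2$. For comparison, enumerating averages of data points (Maurey's empirical method) needs an exponent of order $1/\theta$. Taking $\theta=\varepsilon/L$ shows that restarts of (8) find an $\varepsilon$-accurate mode in time $n^{O(\log\log n)}\mathrm{poly}(\ell)$ for fixed $\varepsilon$.

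## IV. Algorithm for High Accuracy

Each further step of (8) costs a polynomial factor in the number of restarts. We therefore stop after $O(\log L)$ steps and change the method. By Lemma 1, only $O(L)$ eigenvalues of $J=Dm(x^*)$ exceed a given positive constant. After the corresponding directions are treated as parameters, the MS map becomes a contraction near $x^*$. This is a Lyapunov–Schmidt reduction. It leaves an analytic function of $O(L)$ variables, which we maximize by polynomial approximation and real algebraic computation, as [6] did in the ambient space.

Set

$$c=2^{-16},\qquad k=\lceil32L\rceil,\qquad r=\frac{c}{32k}.\tag{10}$$

**Lemma 2.** *Let $0<\varepsilon<1$. Given a rational point $\bar x$ of length $\mathrm{poly}(\ell)$ with $\|\bar x-x^*\|\le r$, one can compute a point $\hat x$ with $F(\hat x)\ge F(x^*)-\varepsilon/2$ in time $(k+\log(1/\varepsilon))^{O(k)}\mathrm{poly}(\ell)$.*

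Applying Lemma 2 to each restart of (8) yields our main upper bound.

**Theorem 2.** *For every dimension and every $0<\varepsilon<1$, an $\varepsilon$-accurate mode of (1) can be found in time*

$$n^{O(\log\log(n/\varepsilon))}\,\mathrm{poly}(\ell).$$

The proofs are in Appendix B. Even for $\varepsilon=2^{-\mathrm{poly}(\ell)}$, the time is $2^{O(\log^2\ell)}$. Hence NP-hardness at any such accuracy would give randomized quasi-polynomial algorithms for all of NP.

## V. Lower Bounds

### A. Hypotheses and Results

We use the randomized forms of the ETH [12] and of the Gap-ETH [13], [14]. They are stated here for formulas with a bounded number of occurrences per variable. These statements follow from the usual ones by sparsification [12] and expander replacement [15].

**Definition 2** (ETH and Gap-ETH). *The ETH asserts that there are constants $s>0$ and $\Delta\in\mathbb N$ with the following property. No randomized algorithm decides in time $O(2^{sN})$ whether a 3-CNF formula with $N$ variables, each occurring in at most $\Delta$ clauses, is satisfiable. The Gap-ETH asserts that, for some $\delta>0$, this remains true under the promise that either the formula is satisfiable or every assignment violates at least $\delta N$ clauses.*

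The next two theorems hold already for unweighted data with $d=O(\log n)$ and $O(\log n)$ bits per coordinate.

**Theorem 3.** *Assume the ETH, and let $0<\gamma\le1$. There is $c_\gamma>0$ such that no algorithm finds an $\varepsilon$-accurate mode with $\varepsilon=\exp(-(\log n)^\gamma)$ in time $O(n^{c_\gamma\log\log n})$.*

Theorems 2 and 3 show that the complexity is $n^{\Theta(\log\log n)}$ whenever $\log(1/\varepsilon)=(\log n)^{\Theta(1)}$. This range contains every inverse-polynomial accuracy.

**Theorem 4.** *Assume the Gap-ETH.*

*(i) For every $C\ge1$ there is $\theta>0$ such that no algorithm finds an $n^\theta$-approximate mode in time $O(n^C)$.*

*(ii) There is $c'>0$ such that, for every constant $\alpha\ge1$, no algorithm finds an $\alpha$-approximate mode in time $O(n^{c'\log\log\log n})$.*

Table I collects the bounds.

**TABLE I.** Time for Gaussian mode finding in arbitrary dimension. Factors $\mathrm{poly}(\ell)$ are omitted.

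| Requirement | Upper bound | Lower bound | Hypothesis |
|---|---|---|---|
| Factor $n^\theta$, small fixed $\theta$ | $n^{O(\log(1/\theta))}$ | exponent unbounded as $\theta\to0$ | Gap-ETH |
| Fixed $\varepsilon$ | $n^{O(\log\log n)}$ | $n^{\Omega(\log\log\log n)}$ | Gap-ETH |
| $\log(1/\varepsilon)=(\log n)^{\Theta(1)}$ | $n^{O(\log\log n)}$ | $n^{\Omega(\log\log n)}$ | ETH |
| $\log(1/\varepsilon)=n^{\Theta(1)}$ | $n^{O(\log n)}$ | $n^{\Omega(\log\log n)}$ | ETH |

### B. Construction of a KDE from a Formula

Gaussian smoothing attenuates a fast oscillation but does not remove it. This fact was used in [17] to obtain one-dimensional mixtures with many modes. We use it to store $b$ Boolean variables in one real coordinate, while paying only a constant factor in $n$ per coordinate. Grouping variables into blocks is a standard device in lower bounds based on the ETH [16].

Take a formula as in Definition 2, with $M\le\Delta N$ clauses, and an integer $2\le b\le\log_2N$. Put

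$$d=\lceil N/b\rceil,\qquad q=2^b,\qquad \chi=\Delta b,\qquad \eta=\frac{e^{-3\chi q^2/2}}{bq^3}.\tag{11}$$

Split the variables into $d$ blocks of size $b$, adding unused variables if necessary. Identify the assignments of a block with $\{0,\ldots,q-1\}$. Each clause meets at most three blocks, and each block meets at most $\chi$ clauses.

For $h=0,\ldots,q-1$, consider the shifted Fejér kernel

$$\psi_h(\tau)=\frac1{q^2}\left|\sum_{l=0}^{q-1}e^{\mathrm il(\tau-2\pi h/q)}\right|^2.\tag{12}$$

These functions are non-negative, sum to one, and satisfy $\psi_h(2\pi h/q)=1$. A point $x\in\mathbb R^d$ thus defines a random assignment, in which block $j$ independently takes the value $h$ with probability $\psi_h(x_j)$. Let $P_e(x)$ be the probability that clause $e$ is satisfied, and define

$$V(x)=\sum_e\bigl(1-P_e(x)\bigr),\qquad T(x)=\prod_e\bigl(1+\eta P_e(x)\bigr).\tag{13}$$

Then $V(x)$ is the expected number of violated clauses. Since $\eta\le1$, each factor satisfies $1+\eta P_e\le(1+\eta)e^{-\eta(1-P_e)/2}$, and so

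$$T(x)\le(1+\eta)^Me^{-\eta V(x)/2}.\tag{14}$$

If the formula is satisfiable, then $\max T=(1+\eta)^M$.

The following lemma says that maximizing $T$ reduces to mode finding for a KDE whose size is controlled by $d$ alone.

**Lemma 3.** *There is an integer $C_0$, depending only on $\Delta$, such that $n=2^{C_0d}$ unweighted points in $\mathbb R^d$, with $O(d)$ bits per coordinate, can be generated in time $2^{O(d)}$ with the following property. With probability at least $0.9$, for every $\alpha\ge1$, every $\alpha$-approximate mode $\hat x$ of their KDE satisfies*

$$T(\hat x)\ge\left(\alpha^{-1}-2^{-d}\right)\max T.\tag{15}$$

*The implied constants depend only on $\Delta$.*

We prove Lemma 3 in Appendix C and deduce Theorems 3 and 4 in Appendix D.

## VI. Conclusion

First, we have shown that the gap of the quadratic minorizer at a global mode has effective dimension $O(\log n)$ (Lemma 1). This gives a global guarantee for perturbed MS (Theorem 1) and an algorithm whose exponent is doubly logarithmic in $n/\varepsilon$ (Theorem 2). We have not optimized the constants in the exponents.

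Secondly, we have answered the hardness question of [7] for the Gaussian kernel. Under the ETH, mode finding at inverse-polynomial accuracy is neither polynomial-time solvable nor NP-hard, and its complexity is $n^{\Theta(\log\log n)}$ (Theorems 2 and 3). Under the Gap-ETH, polynomial time achieves every factor $n^\theta$ but no factor $n^{o(1)}$ (Theorems 1 and 4).

Our bounds do not match for fixed $\varepsilon$ or for exponentially small $\varepsilon$ (Table I). The exact exponents in those two regimes remain open.

## Appendix

### A. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Since $\Lambda(0)=0$ and $\nabla\Lambda(0)=0$, the bounds in (5) give $0\preceq J\preceq I$. By (4), $J=\sum_ip_i^*\bar a_i\bar a_i^\top$. Jensen's inequality and (6) yield

$$\operatorname{tr}J=\sum_ip_i^*\|\bar a_i\|^2\le2L.\tag{16}$$

Fix $z$ and let $y=\nabla\Lambda(z)$. Convexity and (5) give

$$\tfrac12\|y\|^2\ge\Lambda(y)\ge\Lambda(z)+y^\top(y-z),\qquad \Lambda(2z)\ge\Lambda(z)+y^\top z.$$

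Therefore

$$\tfrac12\|y\|^2\le y^\top z-\Lambda(z)\le\Lambda(2z)-2\Lambda(z)\le\Lambda(2z).\tag{17}$$

Now put $z=\sigma g$. We apply Jensen's inequality to the logarithm and then to the concave power $4\sigma^2\le1$. With (6), this gives

$$\mathrm E\,\Lambda(2\sigma g)\le\log\sum_ip_i^*e^{2\sigma^2\|\bar a_i\|^2}\le4\sigma^2\log\sum_ip_i^*e^{\|\bar a_i\|^2/2}\le4\sigma^2L.$$

Combining this with (17) and (5) proves (7). $\square$

*Proof of Theorem 1.* By (16), some data point is within $\rho_0$ of $x^*$. This proves (9) for $t=0$.

Condition on a value of $x_t$ with $\|x_t-x^*\|\le\rho_t$. Let

$$\mathbb P^*=\mathcal N(x^*,\sigma_t^2I),\qquad \mathbb P=\mathcal N(x_t,\sigma_t^2I),\qquad G=\{y:\|m(y)-x^*\|\le\rho_t/4\}.$$

We have $\sigma_t<1/2$ and $8\sigma_t^2L=\rho_t^2/32$. Hence (7) and Markov's inequality give $\mathbb P^*(G)\ge1/2$. By the Cauchy–Schwarz inequality,

$$\frac14\le\mathbb P^*(G)^2\le\mathbb P(G)\int\left(\frac{d\mathbb P^*}{d\mathbb P}\right)^2d\mathbb P=\mathbb P(G)\,e^{\|x_t-x^*\|^2/\sigma_t^2}\le\mathbb P(G)\,n^{256}.$$

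If $x_t+\sigma_tg_t\in G$, then $\|x_{t+1}-x^*\|\le\rho_t/2=\rho_{t+1}$, including the allowed numerical error.

The matrix $Dm$ is a covariance matrix of the data points, so $m$ is $2^{O(\ell)}$-Lipschitz. It thus suffices to use $g_t$ rounded to $\mathrm{poly}(\ell,t)$ bits. The rounded vector can be sampled in polynomial time within total variation distance $n^{-258}$. Each step then succeeds with probability at least $n^{-256}/4-n^{-258}\ge n^{-257}$, and (9) follows by induction.

For the last assertion, make $2n^{1+257(t+1)}$ independent runs of $t+1$ steps. With probability at least $1-e^{-2}$, some run ends within $\rho_{t+1}$ of $x^*$. By (3), its endpoint has $F\ge F(x^*)-4^{-t-1}L$. Evaluate $F$ at all endpoints with error at most $4^{-t-1}L$, and return the best. The total loss in $F$ is at most $3\cdot4^{-t-1}L\le4^{-t}L$. $\square$

### B. Proofs of Lemma 2 and Theorem 2

We use two published facts.

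- The eigendecomposition of a rational symmetric matrix can be approximated to a prescribed number of bits in polynomial time [19].
- Feasibility over $\mathbb R^k$ of $s'$ polynomial inequalities, of degree at most $D'\ge2$ and with $\tau$-bit integer coefficients, can be decided in time $(s'D')^{O(k)}\mathrm{poly}(\tau)$ [11].

On complex vectors, $\|\cdot\|$ is the Hermitian norm, and $^\top$ is transposition without conjugation.

*Proof of Lemma 2.*

*Step 1: a complex neighborhood independent of $d$.* The entire function $Z(z)=\sum_ip_i^*e^{z^\top\bar a_i}$ satisfies $|Z(z)|\le Z(\operatorname{Re}z)\le e^{\|z\|^2/2}$ by (5). Thus $|Z-1|<3$ on the closed unit ball of $\mathbb C^d$. Also, $Z-1$ and its gradient vanish at the origin. The Schwarz lemma on complex lines gives $|Z(z)-1|\le3\|z\|^2$ on that ball.

Consequently, $\Lambda=\log Z$ is holomorphic on a neighborhood of $\{\|z\|\le1/2\}$, and $|\Lambda|\le\log4$ on this set. We extend $F$ and $m$ to complex arguments by

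$$F(x^*+z)=F(x^*)+\Lambda(z)-\tfrac12z^\top z,\qquad m(x^*+z)=x^*+\nabla\Lambda(z).$$

Let $\|z\|\le1/4$. Cauchy's estimate on a polydisc of radius $1/12$ bounds every third derivative of $\Lambda$ at $z$, along any three unit vectors, by $12^3\log4<2^{12}$. It follows that

$$\|Dm(y)-J\|\le\tfrac1{16}\quad\text{on}\quad\Omega=\{y\in\mathbb C^d:\|y-x^*\|\le c\}.\tag{18}$$

In particular, $\|\nabla F\|\le3c<1$ on $\Omega$.

*Step 2: reduction to $k$ variables.* The matrix $Dm(\bar x)$ is positive semidefinite. By (18), Lemma 1, and Weyl's inequality, its norm is at most $17/16$. By the same facts, all its eigenvalues after the $k$ largest are at most $2L/k+1/16\le1/8$.

An approximate eigendecomposition therefore gives a rational $d\times k$ matrix $U$, padded with zero columns if needed, such that $\|Dm(\bar x)-UU^\top\|\le3/16$. Then $\|U\|\le2$, and $\|Dm-UU^\top\|\le5/16$ on $\Omega$.

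For $u\in\mathbb C^k$ with $\|u\|\le c/8$, define

$$S_u(y)=m(y)-UU^\top(y-\bar x)+Uu.\tag{19}$$

This map is $\frac12$-Lipschitz on $\Omega$. Let $u^*=U^\top(x^*-\bar x)$, so that $\|u^*\|\le2r\le c/16$. We have

$$\|S_u(x^*)-x^*\|=\|U(u-u^*)\|\le3c/8.$$

Hence $S_u$ maps $\Omega$ into the concentric ball of radius $7c/8$, and it has a unique fixed point $y(u)\in\Omega$.

The iterates from $\bar x$ converge to $y(u)$ uniformly in $u$. Therefore $y$ is holomorphic for $\|u\|<c/8$ and real for real $u$. It is 4-Lipschitz, and $y(u^*)=x^*$. For real $u$, the iteration computes $y(u)$ to any number of bits in polynomial time. Rounding errors below $c/8$ keep the iterates in $\Omega$, and their effects are damped geometrically.

Define

$$\varphi(u)=F(y(u))-F(\bar x).$$

By Step 1 and (3), $|\varphi|\le\log4+c^2/2+r^2/2<2$. The real cube $\mathcal C=[-2r,2r]^k$ contains $u^*$ and lies in the ball of radius $c/16$. On $\mathcal C$, the function $\varphi$ is 4-Lipschitz and attains its maximum at $u^*$.

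*Step 3: polynomial approximation.* For $u\in\mathcal C$, apply Cauchy's estimate to $\lambda\mapsto\varphi(\lambda u)$ on $|\lambda|<2$. It shows that the Taylor polynomial of $\varphi$ of total degree $D$ has error at most $2^{1-D}$ on $\mathcal C$.

Consider interpolation on the tensor grid of $\mathcal C$ with $D+1$ Chebyshev nodes per axis. This operator reproduces the Taylor polynomial. Its norm with respect to the supremum norm is at most $(2D+2)^k$, because in one variable each of the $D+1$ Chebyshev coefficients is at most twice the largest absolute sampled value.

Evaluate $\varphi$ at the nodes with error at most $2^{-D}$. The resulting interpolant differs from $\varphi$ on $\mathcal C$ by at most $5(2D+2)^k2^{-D}$. This is at most $\varepsilon/20$ for some $D=O(k^2+\log(1/\varepsilon))$. Rounding the coefficients gives a rational polynomial $\tilde\varphi$ with

$$|\tilde\varphi-\varphi|\le\varepsilon/10\quad\text{on }\mathcal C.\tag{20}$$

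It has total degree at most $kD$ and coefficients of $\mathrm{poly}(k,D)$ bits. It is computed in time $D^{O(k)}\mathrm{poly}(\ell)$.

*Step 4: maximization.* Bisection on the value, using [11], finds $\lambda_0$ with

$$\max_{\mathcal C}\tilde\varphi-\varepsilon/10\le\lambda_0\le\max_{\mathcal C}\tilde\varphi.$$

Bisection on the coordinates then finds a sub-box of $\mathcal C$, of diameter at most $\varepsilon/40$, that contains a point $u'$ with $\tilde\varphi(u')\ge\lambda_0$. These searches use $O(k\log(k/\varepsilon))$ feasibility tests, each with $2k+1$ inequalities.

By (20), $\varphi(u')\ge\varphi(u^*)-3\varepsilon/10$. Passing to the center $\hat u$ of the box loses at most $\varepsilon/10$. Finally, compute a real point $\hat x\in\Omega$ within $\varepsilon/10$ of $y(\hat u)$. Then $F(\hat x)\ge F(x^*)-\varepsilon/2$. The total time is $(kD)^{O(k)}\mathrm{poly}(\ell)$. $\square$

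*Proof of Theorem 2.* Choose $t=O(\log L)$ with $\rho_t\le r$, and make $2n^{1+257t}$ runs of (8). Apply the procedure of Lemma 2 to every endpoint, abandoning any call that exceeds the time bound of that lemma. With probability at least $1-e^{-2}$, some endpoint satisfies the hypothesis of the lemma.

Evaluate $F$ at all returned points with error at most $\varepsilon/4$, and output the best. The output has $F\ge F(x^*)-\varepsilon$, and hence it is $\varepsilon$-accurate. The running time is

$$n^{O(\log L)}\bigl(L+\log(1/\varepsilon)\bigr)^{O(L)}\mathrm{poly}(\ell)=n^{O(\log\log(n/\varepsilon))}\mathrm{poly}(\ell).\qquad\square$$

### C. Proof of Lemma 3

*Step 1: $T$ is the Gaussian smoothing of a positive function.* Each $\psi_h$ has integer frequencies of absolute value less than $q$, and the absolute values of its Fourier coefficients sum to one. Each $P_e$ is a sum of at most $q^3$ products of at most three such functions, in distinct coordinates. Thus

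$$P_e(x)=\sum_\xi c_{e,\xi}\,e^{\mathrm i\xi^\top x},\qquad \sum_\xi|c_{e,\xi}|\le q^3,\qquad \|\xi\|^2\le3q^2.$$

Define the real function

$$\mu_e(x)=1+\eta\sum_\xi c_{e,\xi}\,e^{\chi\|\xi\|^2/2}e^{\mathrm i\xi^\top x}.$$

It depends only on the coordinates of the blocks that meet $e$. By (11), $|\mu_e-1|\le1/b$. Averaging $\mu_e$ over independent $\mathcal N(0,\chi)$ perturbations of these coordinates gives $1+\eta P_e$.

Let $W_{j,l}$, for $1\le j\le d$ and $1\le l\le\chi$, be independent $\mathcal N(0,\chi)$ variables. Put

$$g_j=\frac1\chi\sum_{l=1}^\chi W_{j,l},\qquad Y_{j,l}=W_{j,l}-g_j.$$

Then $g\sim\mathcal N(0,I_d)$, and $g$ is independent of $Y$.

For each block $j$, give the clauses meeting it distinct indices $l(j,e)\in\{1,\ldots,\chi\}$. Let $Y^e\in\mathbb R^d$ have $j$th entry $Y_{j,l(j,e)}$ if block $j$ meets $e$, and zero otherwise. Define

$$\mu(a)=\mathrm E\prod_e\mu_e(a+Y^e).\tag{21}$$

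On the coordinates used by clause $e$, the vector $g+Y^e$ has entries $W_{j,l(j,e)}$. Different clauses use disjoint sets of these variables. Independence therefore gives

$$\mathrm E\,\mu(x+g)=\prod_e\mathrm E\,\mu_e(x+g+Y^e)=T(x).\tag{22}$$

Let $A=e^{2\Delta d}$. Since $M/b\le\Delta d$ and $b\ge2$, the product in (21) always lies in $[A^{-1},A]$. The same bounds hold for $\mu$ and $T$.

*Step 2: truncation.* Put $\zeta=2^{-d}/(8A)$. Let $\mathcal B$ be the ball of radius $C_1\sqrt d$ about the origin, where $C_1>\pi$, and define

$$T_{\mathcal B}(x)=\mathrm E\left[\mu(x+g)\,\mathbf 1\{x+g\in\mathcal B\}\right].$$

Positivity of $\mu$ gives $T_{\mathcal B}\le T$ everywhere. By periodicity, $T$ has a maximizer $x^\circ\in[-\pi,\pi]^d$. Using $\mathrm Ee^{\|g\|^2/4}=2^{d/2}$ and Markov's inequality, we obtain

$$T(x^\circ)-T_{\mathcal B}(x^\circ)\le A\,2^{d/2}e^{-(C_1-\pi)^2d/4}\le\zeta\tag{23}$$

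for a sufficiently large $C_1$ depending only on $\Delta$.

*Step 3: sampling.* Draw $a_1,\ldots,a_n$ independently from the density proportional to $\mu\mathbf 1_{\mathcal B}$. Then

$$\mathrm E\,e^{-\|x-a_i\|^2/2}=\kappa T_{\mathcal B}(x),\qquad \kappa=\frac{(2\pi)^{d/2}}{\int_{\mathcal B}\mu}.$$

The volume of $\mathcal B$ is at most $(2\pi eC_1^2)^{d/2}$. Hence $\kappa\ge A^{-1}(eC_1^2)^{-d/2}=2^{-O(d)}$.

We bound the sampling error by the standard kernel mean argument [18]. Write $e^{-\|x-a\|^2/2}=\langle\Phi(x),\Phi(a)\rangle$, with unit vectors $\Phi(x)$ in a Hilbert space. The empirical mean of the $\Phi(a_i)$ has mean squared error at most $1/n$. With probability at least $0.99$, therefore,

$$\sup_x\left|f(x)/n-\kappa T_{\mathcal B}(x)\right|\le10/\sqrt n.$$

The right-hand side is at most $\kappa\zeta$ for $n=2^{C_0d}$, where $C_0$ depends only on $\Delta$. The kernel is 1-Lipschitz, so rounding the coordinates to $O(d)$ bits adds an error of at most $\kappa\zeta$. Together with (23), this gives

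$$\frac{f(x)}{n\kappa}\le T(x)+2\zeta\ \text{ for all }x,\qquad \frac{\max f}{n\kappa}\ge\max T-3\zeta.$$

An $\alpha$-approximate mode thus satisfies $T(\hat x)\ge\alpha^{-1}\max T-5\zeta$. Since $\max T\ge A^{-1}$, this implies (15).

*Step 4: running time.* Draw $a$ uniformly from $\mathcal B$, draw $Y$, and accept $a$ with probability $A^{-1}\prod_e\mu_e(a+Y^e)$. By (21), an accepted point has the required density. The acceptance probability is at least $A^{-2}$, so $100nA^2=2^{O(d)}$ trials produce $n$ points with probability at least $0.99$.

Each trial involves $\mathrm{poly}(N)$ terms, because $q\le N$. Carrying out the trials with $\mathrm{poly}(N)$ bits gives the required accuracy of the points. It also reproduces all acceptance decisions of the exact procedure with probability at least $0.99$. Finally, $\mathrm{poly}(N)=2^{O(d)}$, since $d\ge N/\log_2N$. $\square$

### D. Proofs of Theorems 3 and 4

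Suppose that either the formula is satisfiable or every assignment violates at least $v\ge1$ clauses. Run an $\alpha$-approximation algorithm on the instance of Lemma 3, and assume that

$$\alpha^{-1}-2^{-d}\ge e^{-\eta v/4}.\tag{24}$$

In the satisfiable case, (14) and (15) give $V(\hat x)\le v/2$ with probability at least $0.9\cdot\frac23$. In the other case, $V(x)\ge v$ for every $x$. Evaluating $V(\hat x)$ to within $v/8$ thus separates the two cases with one-sided error, and two repetitions suffice. The total time is polynomial in $2^d$ and in the time of the mode-finding algorithm.

It remains to choose $b$ so that (24) holds and the total time is $O(2^{sN})$. Below, $N$ is sufficiently large. We use $\log n=\Theta(d)$ and the bound $\log(1/\eta)=O(bq^2)\le q^3$, which holds for large $b$.

*Proof of Theorem 3.* Take $v=1$ and $b=\lfloor(\gamma/4)\log_2N\rfloor$. Then

$$\eta\ge\exp(-N^{3\gamma/4}),\qquad d=\Theta(N/\log N).$$

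Both $\varepsilon=\exp(-(\log n)^\gamma)$ and $2^{-d}$ are $o(\eta)$. Hence $1-\varepsilon-2^{-d}\ge1-\eta/8\ge e^{-\eta/4}$, which is (24).

Since $d=o(N)$ and $\log n\cdot\log\log n=O(N)$, the total time is $O(2^{sN})$ when $c_\gamma$ is small enough. This contradicts the ETH. $\square$

*Proof of Theorem 4.* Take $v=\delta N$.

(i) An algorithm with time $O(n^C)$ gives total time $2^{O(Cd)}$, with an implied constant independent of $b$. Fix a constant $b$ for which this is $O(2^{sN})$. Then $\eta$ is a positive constant. Choose $\theta>0$ with $\theta C_0\le\min\{1/2,\eta\delta/8\}$. We obtain

$$n^{-\theta}-2^{-d}\ge\tfrac12n^{-\theta}\ge\tfrac12e^{-\eta\delta N/8}\ge e^{-\eta\delta N/4}.$$

Thus (24) holds with $\alpha=n^\theta$, contradicting the Gap-ETH.

(ii) Take $b=\lfloor\frac14\log_2\log N\rfloor$. Then $\eta=N^{-o(1)}$, so $\eta v\to\infty$, and (24) holds for every constant $\alpha$. Here $d=\Theta(N/\log\log N)=o(N)$ and $\log n\cdot\log\log\log n=O(N)$. A sufficiently small $c'$ again gives total time $O(2^{sN})$, contradicting the Gap-ETH. $\square$
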